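\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}\newcommand{\cX}{\mathcal X}\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathbb F}\newcommand{\one}{\mathbf 1}
\newcommand{\flag}{\mathrm{flag}}\newcommand{\key}{\mathrm{key}}
\newcommand{\ncell}{n_{\rm cell}}\newcommand{\nblock}{n_{\rm block}}
\newcommand{\nlayer}{n_{\rm layer}}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\KL}{KL}

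\title{The Minimax Sample Complexity of Discounted Zero-Sum\\ Markov Games with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-player discounted zero-sum Markov game with $S$ states, action sets of sizes $A$ and $B$, and effective horizon $H=(1-\gamma)^{-1}$, accessed through a generative model. Zhang, Kakade, Ba\c{s}ar and Yang showed that the model-based approach finds an $\epsilon$-Nash equilibrium (NE) from $\tilde O(SABH^3\epsilon^{-2})$ samples, and that this is optimal among algorithms that sample without seeing the reward. For general, \emph{reward-aware} algorithms they proved only a lower bound of order $S(A+B)H^3\epsilon^{-2}$, which they conjectured to be tight. We show that it is not. When $S\ge\min\{A,B,H\}^3$, the reward-aware minimax sample complexity is
\[
\tilde\Theta\Big(\frac{S\,\min\{AB,\ (A+B)H\}\,H^3}{\epsilon^2}\Big),
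\]
for both the NE value and the NE policies, and for all $\epsilon$ up to a constant multiple of $H$. Thus the model-based approach is optimal among \emph{all} algorithms when $\min\{A,B\}\le H$, and a bound linear in $A+B$ must pay the fourth power of the horizon. The main contribution is the lower bound. It packs many search problems with short unambiguous certificates into a single game, where they share the same states. We also show that the model-based guarantee needs neither a smooth planning oracle nor the restriction $\epsilon\le\sqrt H$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two-player zero-sum Markov games \citep{shapley,littman} are the basic model of competitive multi-agent reinforcement learning (MARL). Their statistical difficulty is most cleanly measured with a generative model, which returns a random next state for any state and joint action chosen by the learner. With a single agent the answer is known: a discounted Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H$ requires $\tilde\Theta(SAH^3\epsilon^{-2})$ samples. It is enough to sample all state-action pairs equally often and plan in the empirical model \citep{azar,agarwal}.

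\citet{zhang} extended this model-based guarantee to games, with $\tilde O(SABH^3\epsilon^{-2})$ samples, and matched it by a lower bound for algorithms that receive the reward only after sampling. When the reward is known in advance, their lower bound is of order $S(A+B)H^3\epsilon^{-2}$, and they conjectured that it cannot be improved. There is good evidence for this view. A matrix game can be solved approximately without reading most of its entries, and \citet{li22} later showed that finite-horizon games cost no more, up to logarithms, than finite-horizon MDPs with $A+B$ actions. For discounted games, however, their algorithm uses $\tilde O(S(A+B)H^4\epsilon^{-2})$ samples, because it draws fresh data at each step of dynamic programming. In an MDP the extra factor $H$ is saved by reusing the data. Can one obtain the factors $A+B$ and $H^3$ at the same time in a game?

We answer this question in the negative. Unless the state space is small, no algorithm improves on the better of the two existing rates by more than logarithmic factors.

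\paragraph{Contributions.}
First, we prove a reward-aware lower bound that exceeds the previous one by a factor $\min\{A,B,H,S^{1/3}\}$, up to a logarithm (Theorem~\ref{thm:lower}). It holds for arbitrary adaptive sampling and a fixed, known reward function. To our knowledge, it is the first lower bound in this setting that exceeds the one inherited from MDPs. Second, we show that the model-based approach attains $\tilde O(SABH^3\epsilon^{-2})$ with any planning oracle and for all $\epsilon\le H$ (Theorem~\ref{thm:plugin}), which removes two hypotheses from the policy guarantee of \citet{zhang}. Third, we convert the output of \citet{li22} into stationary policies (Theorem~\ref{thm:adaptive}). The two upper bounds use known techniques. Together with the lower bound, they determine the minimax rate for $S\ge\min\{A,B,H\}^3$ (Corollary~\ref{cor:minimax}).

\paragraph{Related Work.}
The closest works are \citet{zhang} and \citet{li22}. Dependence on $A+B$ was obtained earlier for online episodic games, with a higher power of the horizon \citep{bai,jin}. For offline discounted games, \citet{yan} proved the bound $\tilde O(C^\star S(A+B)H^3\epsilon^{-2})$ for all $\epsilon\le H$, where $C^\star$ measures how well the data cover unilateral deviations from an equilibrium. Uniformly sampled data have $C^\star\le AB/(A+B)$, so their pessimistic algorithm already achieves the rate of Theorem~\ref{thm:plugin}; that theorem shows that pessimism is not needed. Turn-based games have the same sample complexity as MDPs \citep{sidford20,cui}.

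For MDPs, lower bounds appear in \citet{azar} and \citet{feng}. The absorbing-state argument is due to \citet{agarwal}. The full range of $\epsilon$ was covered by \citet{li24} with a perturbed reward and by \citet{zurek25} without one, and \citet{zurek26} obtained sharp logarithmic factors. Appendix~\ref{app:upper} follows this line of work. It also uses the monotonicity idea of \citet{sidford18}.

Our lower bound borrows from Boolean query complexity, where finding an unambiguous certificate can be much harder than checking it. The search problem in \S\ref{sec:search}, in which one special block points to a witness in each other block, is a variant of the pointer function of \citet{goos}. See \citet{ambainis17}, \citet{aaronson} and \citet{ambainis16} for randomized separations of this kind. We hide the pointers with a linear code, as in the resilient functions of \citet{chor}. Evaluating Boolean gates by maximizing and minimizing states is classical. The new ingredient is the construction in \S\ref{sec:game}, which uses simultaneous moves to let many such problems share one set of states.

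\section{Preliminaries}\label{sec:prelim}

\paragraph{Zero-Sum Markov Games.}
A game $\cG=(\cS,\cA,\cB,P,r,\gamma)$ has finite state and action sets of sizes $S,A,B$, a transition kernel $P$, a reward $r:\cS\times\cA\times\cB\to[0,1]$, and a discount factor $\gamma\in[0,1)$. We put $H=1/(1-\gamma)$. For stationary policies $\mu:\cS\to\Delta(\cA)$ of the maximizer and $\nu:\cS\to\Delta(\cB)$ of the minimizer, let
\[
V^{\mu,\nu}(s)=\EE\Big[\sum_{h\ge0}\gamma^h r(s_h,a_h,b_h)\,\Big|\,s_0=s\Big],\qquad
V^{\mu,*}=\min_\nu V^{\mu,\nu},\qquad V^{*,\nu}=\max_\mu V^{\mu,\nu}.
\]
Write $\val$ for the value of a matrix game in which the row player maximizes, and $P_{s,a,b}V$ for the mean of $V$ under $P(\cdot\mid s,a,b)$. By \citet{shapley}, the NE value $V^*=\max_\mu V^{\mu,*}=\min_\nu V^{*,\nu}$ is the unique solution of
\begin{equation}\label{eq:shapley}
V^*(s)=\val\big[Q^*(s,\cdot,\cdot)\big],\qquad Q^*(s,a,b)=r(s,a,b)+\gamma P_{s,a,b}V^*.
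\end{equation}

\begin{definition}[$\epsilon$-NE Policy and Value]
A pair $(\mu,\nu)$ is an \emph{$\epsilon$-NE} if $V^{*,\nu}-\epsilon\le V^{\mu,\nu}\le V^{\mu,*}+\epsilon$ at every state. A vector $V$ is an \emph{$\epsilon$-approximate NE value} if $\|V-V^*\|_\infty\le\epsilon$.
\end{definition}

An $\epsilon$-NE satisfies $V^{\mu,*}\ge V^*-2\epsilon$, and any pair with $V^{*,\nu}-V^{\mu,*}\le\epsilon$ is an $\epsilon$-NE. An $\epsilon$-accurate estimate of $Q^*$ yields one of $V^*$, so our lower bound also applies to $Q^*$.

\paragraph{Reward-Aware Algorithms.}
A query $(s,a,b)$ to the generative model returns an independent sample from $P(\cdot\mid s,a,b)$. A \emph{reward-aware} algorithm knows everything except $P$. It may be randomized, may choose its queries and its stopping time adaptively, and has unlimited computation. A \emph{reward-agnostic} algorithm must finish sampling before it sees $r$. Every reward-aware lower bound is therefore also a reward-agnostic one.

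\paragraph{Model-Based Approach and Planning Oracle.}
The model-based approach queries every triple $N$ times and lets $\hat P$ be the empirical kernel. Replacing $P$ by $\hat P$ gives a game $\hat\cG$, whose value functions carry a hat. A \emph{Planning Oracle} returns any pair $(\hat\mu,\hat\nu)$ with
\begin{equation}\label{eq:oracle}
\|\hat V^{\hat\mu,*}-\hat V^*\|_\infty\le\epsilon_{opt},\qquad \|\hat V^{*,\hat\nu}-\hat V^*\|_\infty\le\epsilon_{opt}.
\end{equation}
Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $S,A,B,H,1/\epsilon$ and the inverse failure probability.

\section{Main Results}\label{sec:results}

We state the lower bound first, and then the two upper bounds that match it.

\subsection{Lower Bound}

\begin{theorem}[Lower Bound for Reward-Aware Algorithms]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $T\ge1$ be an integer, and suppose that
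\[
\min\{A,B\}\ge2T,\qquad H\ge C_0T\log(2T),\qquad S\ge C_0T^3\log^2(2T),\qquad 0<\epsilon\le H/400.
\]
Then there is a finite family of games with these parameters and a common reward function such that the following holds. If a reward-aware algorithm returns an $\epsilon$-NE, or an $\epsilon$-approximate NE value, with probability at least $3/4$ on every game of the family, then on some game of the family its expected number of queries is at least
\[
c_0\,T\cdot\frac{S(A+B)H^3}{\epsilon^2}.
\]
\end{theorem}

The case $T=1$ recovers the reward-aware bound of \citet{zhang} at constant confidence. If $H$ and $S$ are large enough to allow $T=\lfloor\min\{A,B\}/2\rfloor$, the bound is $\Omega(SABH^3\epsilon^{-2})$, with no logarithmic loss. In this regime neither knowledge of the reward nor adaptive sampling improves the rate. In particular, the conjecture in Appendix A.1 of \citet{zhang} fails: no algorithm achieves $\tilde O(S(A+B)H^3\epsilon^{-2})$.

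Checking a proposed pair $(\mu,\nu)$ amounts to solving two MDPs, which takes only $\tilde O(S(A+B)H^3\epsilon^{-2})$ samples. Theorem~\ref{thm:lower} therefore says that finding an equilibrium is statistically harder than checking one. This explains why perturbing single entries of a fixed instance, as one does for MDPs, did not give the result.

The intuition is as follows. Most states of our game store one hidden bit in each of $T$ columns, and the bits in column $t$ define the $t$-th of $T$ search problems. To solve a problem one must read a constant fraction of its bits, although the solution is certified by a fraction $O(1/T)$ of them. At equilibrium, the states in the certificate of the first problem play column $1$ and release all the others. Among those, the states in the certificate of the second problem play column $2$, and so on. Each state ends up reporting a single bit, but the learner must solve all $T$ problems to know which one.

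\subsection{Optimality of the Model-Based Approach}

\begin{theorem}[Finding an $\epsilon$-NE with Any Planning Oracle]\label{thm:plugin}
Let $\delta\in(0,1)$, $\epsilon\in(0,H]$ and
\[
N\ge\frac{800H^3}{\epsilon^2}\log\frac{44SABH^2}{\delta\epsilon}.
\]
With probability at least $1-\delta$, we have $\|\hat V^*-V^*\|_\infty\le\epsilon/2$, and every pair satisfying \eqref{eq:oracle} obeys
\[
V^{*,\hat\nu}-V^{\hat\mu,*}\le\epsilon+4H\epsilon_{opt}.
\]
\end{theorem}

\citet{zhang} obtain this rate for $\epsilon\le\sqrt H$ and an oracle whose output is Lipschitz in $\hat Q^*$. For a general oracle their policy bound scales as $H^5$.

\subsection{Optimality with Large Action Spaces}

When both players have more than $H$ actions, adaptive sampling does help.

\begin{theorem}[Finding a Stationary $\epsilon$-NE Adaptively]\label{thm:adaptive}
Let $\delta\in(0,1)$ and $\epsilon\in(0,H]$. There is a reward-aware algorithm that makes $\tilde O(S(A+B)H^4\epsilon^{-2})$ queries and, with probability at least $1-\delta$, returns a stationary $\epsilon$-NE and an $\epsilon$-approximate NE value.
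\end{theorem}

The rate is that of \citet{li22}, whose algorithm we use as a subroutine. We add only the passage from time-dependent policies to stationary ones. The three theorems combine as follows.

\begin{corollary}[Minimax Sample Complexity]\label{cor:minimax}
There is an absolute constant $C_1$ such that, if $A,B\ge2$, $\min\{S,H\}\ge C_1$, $S\ge\min\{A,B,H\}^3$ and $0<\epsilon\le H/400$, then the minimax number of queries for finding an $\epsilon$-NE, or an $\epsilon$-approximate NE value, with probability $3/4$ is
\[
\tilde\Theta\Big(\min\Big\{\frac{SAB}{(1-\gamma)^3\epsilon^2},\ \frac{S(A+B)}{(1-\gamma)^4\epsilon^2}\Big\}\Big).
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

This section proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}. The upper bounds are proved in Appendix~\ref{app:upper}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. We call the elements of $\cA=[A]$ \emph{rows} and those of $\cB=[B]$ \emph{columns}. Exchanging the players and replacing $r$ by $1-r$ if necessary, we assume $A\ge B$. Total variation distance and Kullback--Leibler divergence are written $\TV$ and $\KL$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

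\paragraph{Proof Roadmap.}
\begin{enumerate}
\item \textbf{Helper lemmas.} We rescale the Shapley equation so that accuracy $\epsilon$ becomes constant accuracy, and we fix a linear code (\S\ref{sec:helpers}).
\item \textbf{Search problems with short certificates.} We define $T$ search problems, and shallow circuits that find each solution from its certificate alone (\S\ref{sec:search}).
\item \textbf{The hard Markov game.} We build a game whose equilibrium reveals all $T$ solutions (\S\ref{sec:game}).
\item \textbf{Counting samples.} We show that each problem needs $\Omega(SAH^3\epsilon^{-2})$ samples from its own column (\S\ref{sec:info} and \S\ref{sec:final}).
\end{enumerate}

\subsection{Important Lemmas}\label{sec:helpers}

Put $\eta=1-\gamma^2\le2/H$. A \emph{normalized game} consists of a finite set $\cX$, a kernel $\bar P:\cX\times\cA\times\cB\to\Delta(\cX)$, and a payoff $\rho:\cX\times\cA\times\cB\to[-4,4]$. Its operator
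\begin{equation}\label{eq:F}
F(x)(s)=\val\big[\eta\rho(s,a,b)+(1-\eta)\bar P_{s,a,b}\,x\big]_{a,b}
\end{equation}
is a contraction of $\mathbb R^{\cX}$ in the maximum norm. Let $x^*$ be its fixed point.

We realize a normalized game as a Markov game on $\cX\cup\{\mathsf{win},\mathsf{lose}\}$. The two new states are absorbing. The reward is $1$ at $\mathsf{win}$ and $0$ elsewhere. With $\kappa=8\epsilon\eta/\gamma$, set, for $s,s'\in\cX$,
\begin{align*}
P(s'\mid s,a,b)&=\gamma\bar P(s'\mid s,a,b),\\
P(\mathsf{win}\mid s,a,b)&=(1-\gamma)\big(\tfrac12+\kappa\rho(s,a,b)\big),\\
P(\mathsf{lose}\mid s,a,b)&=(1-\gamma)\big(\tfrac12-\kappa\rho(s,a,b)\big).
\end{align*}
For $C_0$ large we have $\gamma\ge1/2$. Hence $\kappa\le24\epsilon/H\le1/16$ and $\frac12\pm\kappa\rho\in[\frac14,\frac34]$.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $v_0=\gamma/(2\eta)$. For $s\in\cX$,
\[
V^*(s)=v_0+8\epsilon\,x^*(s),\qquad Q^*(s,a,b)=v_0+8\epsilon\big(\eta\rho(s,a,b)+(1-\eta)\bar P_{s,a,b}\,x^*\big).
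\]
Moreover, if two values of $\rho(s,a,b)$ differ by $4$ and $\bar P$ is fixed, then the divergence between the resulting laws $P(\cdot\mid s,a,b)$ is at most $\chi:=5\cdot10^4\,\epsilon^2/H^3$.
\end{lemma}
\begin{proof}
Let $V=v_0+8\epsilon x^*$ on $\cX$, $V(\mathsf{win})=H$ and $V(\mathsf{lose})=0$. At a state of $\cX$,
\[
r+\gamma PV=\gamma/2+\gamma\kappa\rho+\gamma^2\bar PV=v_0+8\epsilon\big(\eta\rho+(1-\eta)\bar Px^*\big).
\]
So $V$ solves \eqref{eq:shapley}. The divergence in the second claim is $1-\gamma$ times the divergence between two Bernoulli laws with means $q,q'\in[\frac14,\frac34]$ and $|q-q'|=4\kappa$. It is at most
\[
\frac1H\cdot\frac{(q-q')^2}{q'(1-q')}\le\frac{256\kappa^2}{3H}\le\chi.\qedhere
\]
\end{proof}

Let $k=8T$, let $w\ge2$ be the smallest power of two with $w\ge6k\log_2w$, and put $K=k\log_2w$. Then $48T\le w=O(T\log(2T))$ and $K\le w/6$. We identify $[w]^k$ with $\FF_2^K$ by writing each coordinate in binary.

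\begin{lemma}[Gilbert--Varshamov Bound]\label{lem:code}
There is $G\in\FF_2^{K\times w}$ such that $G^\top\xi$ has at least $w/4$ nonzero entries for every nonzero $\xi\in\FF_2^K$. In particular, $G$ maps $\FF_2^w$ onto $\FF_2^K$.
\end{lemma}
\begin{proof}
For uniformly random $G$, each such $G^\top\xi$ is uniform. By Hoeffding's inequality and a union bound, the property fails with probability at most $2^{w/6}e^{-w/8}<1$.
\end{proof}

\subsection{Search Problems with Short Certificates}\label{sec:search}

There are $k$ \emph{blocks}. Block $j$ consists of the $2w$ \emph{cells} $\flag(j,i)$ and $\key(j,i)$, $i\in[w]$. Each cell $c$ holds one bit $z_t(c)$ for each \emph{layer} $t\in[T]$.

\paragraph{The Hidden Bits.}
Draw a uniformly random sequence $j_1,\dots,j_T$ of distinct elements of $[k]$. Independently, for each $j\in[k]$, draw a uniformly random sequence $p_{1,j},\dots,p_{T,j}$ of distinct elements of $[w]$. Write $p_t=(p_{t,1},\dots,p_{t,k})\in\FF_2^K$. Given these variables, fill the blocks independently in each layer $t$:
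\begin{itemize}
\item A block $j\ne j_t$ is \emph{ordinary}. Its flag number $p_{t,j}$ is $1$, its other flags are $0$, and its vector of key bits is uniform on $\FF_2^w$.
\item Block $j_t$ is \emph{special}. All its flags are $0$, and its vector of key bits is uniform on $\{\zeta\in\FF_2^w:G\zeta=p_t\}$.
\end{itemize}
The $t$-th search problem is to find $j_t$. Its \emph{certificate} consists of all cells of block $j_t$ and the cells $\flag(j,p_{t,j})$, $j\in[k]$. Let $U_t$ be the union of the first $t$ certificates, with $U_0=\emptyset$. The \emph{owner} of a cell is
\[
\tau(c)=\min\big(\{t:c\in U_t\}\cup\{T\}\big).
\]
Every cell in $U_t\setminus U_{t-1}$ has owner $t$. For $t<T$, we have $c\in U_t$ if and only if $\tau(c)\le t$.

\paragraph{The Circuits.}
Our circuits have AND and OR gates of fan-in two, and any wire may be negated. If only some inputs are given values, we propagate them as far as possible. An OR gate is \emph{determined} to be $1$ if one incoming wire is determined to be $1$, and to be $0$ if both are determined to be $0$. AND gates are treated dually.

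The circuit $\Gamma_t$ has two inputs, $y(c)$ and $u_{t-1}(c)$, for each cell $c$. It computes
\begin{align*}
E_{t,j}&=\neg u_{t-1}(\key(j,1))\wedge\bigwedge_{i\in[w]}\big(u_{t-1}(\flag(j,i))\vee\neg y(\flag(j,i))\big),\\
Y_{t,i}&=\bigvee_{j\in[k]}\big(E_{t,j}\wedge y(\key(j,i))\big),\qquad (\pi_{t,1},\dots,\pi_{t,k})=GY_t,\\
u_t(\key(j,i))&=u_{t-1}(\key(j,i))\vee E_{t,j},\\
u_t(\flag(j,i))&=u_{t-1}(\flag(j,i))\vee E_{t,j}\vee\one\{\pi_{t,j}=i\}.
\end{align*}
With balanced trees for the conjunctions, disjunctions and parities, $\Gamma_t$ has $O(kw\log w)$ gates and depth $O(\log w)$. It does not depend on the hidden bits.

\begin{lemma}[The Certificate Suffices]\label{lem:certificate}
Set $u_{t-1}(c)=\one\{c\in U_{t-1}\}$ for every $c$. Set $y(c)=z_t(c)$ for $c\in U_t\setminus U_{t-1}$, and give no value to the other inputs. Then all $E_{t,j}$ and $u_t(c)$ are determined, with
\[
E_{t,j}=\one\{j=j_t\},\qquad u_t(c)=\one\{c\in U_t\}.
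\]
\end{lemma}
\begin{proof}
The cell $\key(j,1)$ lies in $U_{t-1}$ exactly when $j\in\{j_1,\dots,j_{t-1}\}$, and for these $j$ we get $E_{t,j}=0$. If $j=j_t$, each flag of block $j$ either lies in $U_{t-1}$ or has been given the value $0$, so $E_{t,j}=1$. For any other $j$, the cell $\flag(j,p_{t,j})$ lies in $U_t\setminus U_{t-1}$, because $p_{1,j},\dots,p_{t,j}$ are distinct. It has the value $1$, so $E_{t,j}=0$.

All key cells of block $j_t$ lie in $U_t\setminus U_{t-1}$. Thus $Y_t$ is determined and equals the key vector of that block in layer $t$. It follows that $\pi_t=p_t$, which gives the formula for $u_t$.
\end{proof}

\subsection{The Hard Markov Game}\label{sec:game}

Let $L$ be the power of two in $[T\log_2w,\,2T\log_2w)$. We describe a normalized game with four kinds of states.

\paragraph{Constants and Gates.}
The states $\oplus$ and $\ominus$ loop to themselves under $\bar P$, with $\rho=2$ and $\rho=-2$ respectively. A \emph{max-state} with inputs $(s_1,s_2)$ has $\rho=0$. It moves to $s_1$ under row $1$ and to $s_2$ under every other row, so $F(x)$ equals $(1-\eta)\max\{x(s_1),x(s_2)\}$ there. A \emph{min-state} is defined in the same way using the columns.

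Each cell $c$ has $2L$ states called \emph{workers}, divided into group $0$ and group $1$, of $L$ workers each. Above each group we place a complete binary tree of max-states. The root above group $1$ is called $y(c)^+$, and the root above group $0$ is called $y(c)^-$.

Each gate $g$ of each circuit $\Gamma_t$ is represented by two states, $g^+$ and $g^-$. If $g=g_1\vee g_2$, then $g^+$ is a max-state with inputs $(g_1^+,g_2^+)$, and $g^-$ is a min-state with inputs $(g_1^-,g_2^-)$. For an AND gate we exchange max and min. A negated wire exchanges the two states of its source. All circuits use the same states $y(c)^\pm$. The inputs $u_{t-1}(c)^\pm$ of $\Gamma_t$ are the output states of $\Gamma_{t-1}$, with $u_0(c)^+=\ominus$ and $u_0(c)^-=\oplus$. Finally, $o_{t,j}$ is a max-state with inputs $(E_{t,j}^+,E_{t,j}^-)$.

The \emph{height} of a tree node is its distance from the workers, which have height $0$. Within $\Gamma_t$, the inputs $y(c)$ have height $\log_2L$, the inputs $u_{t-1}(c)$ count as height $0$, and a gate is one higher than its highest input. Choose an integer $d=O(\log(2T))$ such that all heights are at most $d-1$, and put
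\[
\theta=(d+2)\eta,\qquad R_t=1-t(4d+8)\eta .
\]
For $C_0$ large, the assumption on $H$ gives $R_{T+1}\ge1/2$, and hence also $\theta\le 1$.

\paragraph{Workers and Marks.}
Rows $1,\dots,T$ are \emph{claim rows}, and the other $A-T\ge A/2$ rows are \emph{probe rows}. For each cell $c$ and layer $t$, we \emph{mark} one triple $(s,a,t)$. It is drawn uniformly and independently from the
\[
m=L(A-T)
\]
triples in which $s$ belongs to group $z_t(c)$ of $c$ and $a$ is a probe row. At a worker $s$ of cell $c$, row $a$ and column $t$ have the following effect.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Case & $\rho(s,a,t)$ & Next state under $\bar P$\\ \hline
$t\le T$, and $a=t$ or $a>T$ & $-R_t+4\cdot\one\{(s,a,t)\text{ marked}\}$ & $s$\\
$a<t\le T$ & $0$ & $\oplus$ with prob.\ $\theta$, else $u_a(c)^+$\\
$t<a\le T$ & $0$ & $\ominus$ with prob.\ $\theta$, else $u_t(c)^-$\\
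$t>T$ & $0$ & $\oplus$\\ \hline
\end{tabular}
\end{center}
Informally, claim row $a$ and column $t$ each name an owner for $c$. When they disagree, the circuit of the earlier of the two layers decides who is right.

This completes the normalized game. Only the marks depend on the hidden variables. The number of states other than $\oplus$ and $\ominus$ is
\begin{equation}\label{eq:size}
S_1=O(kwL+Tkw\log w)=O(kwL)=O(T^3\log^2(2T)).
\end{equation}
Given a vector $x$, we say that a state $s$ \emph{signals the bit $\sigma$ with strength $R$} if $(2\sigma-1)x(s)\ge R$.

\begin{lemma}[The Fixed Point Solves Every Layer]\label{lem:fixed}
Under $x^*$, for all $t$ and $j$, the state $E_{t,j}^+$ signals $\one\{j=j_t\}$ and the state $E_{t,j}^-$ signals $\one\{j\ne j_t\}$, both with strength $R_t-(d-1)\eta$.
\end{lemma}
\begin{proof}
Let $\cK$ be the set of vectors $x$ that satisfy the following conditions.
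\begin{enumerate}
\item[(i)] $x(\oplus)=2$ and $x(\ominus)=-2$.
\item[(ii)] Each worker of a cell $c$ signals, with strength $R_{\tau(c)}$, whether it has a mark in column $\tau(c)$.
\item[(iii)] Each tree node of $c$ at height $h\ge1$ signals, with strength $R_{\tau(c)}-h\eta$, whether some worker below it has a mark in column $\tau(c)$.
\item[(iv)] If a gate $g$ of $\Gamma_t$ at height $h$ is determined in the evaluation of Lemma~\ref{lem:certificate}, then $g^+$ signals its value and $g^-$ signals the opposite value, with strength $R_t-h\eta$.
\end{enumerate}
Each coordinate is subject to at most one condition, so $\cK$ is nonempty and closed. We show that $F(\cK)\subseteq\cK$. Iterating $F$ then gives $x^*\in\cK$, and the lemma follows from (iv). Fix $x\in\cK$. We repeatedly use the inequality $(1-\eta)R\ge R-\eta$ for $R\le1$.

\emph{Constants and gates.} Condition (i) is clearly preserved. Let $R\le1$. If one input of a max-state signals $1$ with strength $R$, then under $F(x)$ the state signals $1$ with strength $R-\eta$. If both inputs signal $0$ with strength $R$, it signals $0$ with strength $R-\eta$. The dual statements hold for min-states. This gives (iii) for $F(x)$.

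It also gives (iv), once we check the inputs of $\Gamma_t$ that receive a value in Lemma~\ref{lem:certificate}. If $c\in U_t\setminus U_{t-1}$, then $\tau(c)=t$. By (iii), $y(c)^+$ and $y(c)^-$ signal $z_t(c)$ and its complement with strength $R_t-\eta\log_2L$, as required. For $t\ge2$, the states $u_{t-1}(c)^\pm$ signal $\one\{c\in U_{t-1}\}$ and its complement with strength $R_{t-1}-(d-1)\eta\ge R_t$, by (iv) and Lemma~\ref{lem:certificate}. For $t=1$ they do so with strength $2$, by (i).

\emph{Workers.} Fix a worker $s$ of cell $c$. Write $\tau=\tau(c)$, and let $M$ be the matrix in \eqref{eq:F} at $s$. Consider an entry with $a,t\le T$ and $a\ne t$, and let $e=\min\{a,t\}<T$. This entry leads to one of the states $u_e(c)^\pm$, which signals some bit $\sigma$ with strength $R'=R_e-(d-1)\eta$. Note that $0\le R'\le1-\theta$. If the constant state in the entry has the sign $2\sigma-1$, then
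\begin{equation}\label{eq:aligned}
(2\sigma-1)M(a,t)\ge(1-\eta)\big((1-\theta)R'+2\theta\big)\ge R'+\theta-\eta=R_e+2\eta.
\end{equation}
If it has the opposite sign, then
\begin{equation}\label{eq:opposed}
(2\sigma-1)M(a,t)\ge(1-\eta)\big((1-\theta)R'-2\theta\big)\ge R'-3\theta-\eta=R_{e+1}+2\eta.
\end{equation}
Since $e<T$, the value of $u_e(c)$ is $\one\{\tau\le e\}$. The entries in row $\tau$ and column $\tau$ are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccl}
\hline
Entry & Circuit state & $\sigma$ & Constant & Bound\\ \hline
$(\tau,t)$, $\ \tau<t\le T$ & $u_\tau(c)^+$ & $1$ & $\oplus$ & \eqref{eq:aligned}, with $e=\tau$\\
$(\tau,t)$, $\ t<\tau$ & $u_t(c)^-$ & $1$ & $\ominus$ & \eqref{eq:opposed}, with $e+1\le\tau$\\
$(a,\tau)$, $\ \tau<a\le T$ & $u_\tau(c)^-$ & $0$ & $\ominus$ & \eqref{eq:aligned}, with $e=\tau$\\
$(a,\tau)$, $\ a<\tau$ & $u_a(c)^+$ & $0$ & $\oplus$ & \eqref{eq:opposed}, with $e+1\le\tau$\\ \hline
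\end{tabular}
\end{center}
As $R_t$ decreases in $t$, we conclude that
\begin{equation}\label{eq:cross}
M(\tau,t)\ge R_\tau+2\eta\quad\text{and}\quad M(a,\tau)\le-R_\tau-2\eta\qquad\text{for all }a,t\in[T]\setminus\{\tau\}.
\end{equation}

Suppose first that $s$ has no mark in column $\tau$, so that $x(s)\le-R_\tau$. Every self-loop entry of that column equals $-\eta R_\tau+(1-\eta)x(s)\le-R_\tau$. By \eqref{eq:cross}, the whole column is at most $-R_\tau$. Hence $F(x)(s)\le-R_\tau$.

Suppose now that $(s,a^*,\tau)$ is marked, so that $x(s)\ge R_\tau$. Every self-loop entry of $M$ is at least $-\eta+(1-\eta)R_\tau\ge R_\tau-2\eta$. The mark adds $4\eta$, so $M(a^*,\tau)\ge R_\tau+2\eta$. Let the maximizer play rows $a^*$ and $\tau$ with probability $1/2$ each. In every column $t\le T$, one of the two entries is at least $R_\tau+2\eta$: it is $M(a^*,\tau)$ if $t=\tau$, and $M(\tau,t)$ otherwise. The other entry is a self-loop. So the average is at least $R_\tau$. In a column $t>T$, both entries equal $2(1-\eta)\ge R_\tau$. Hence $F(x)(s)\ge R_\tau$, and (ii) is preserved.
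\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
In the Markov game that realizes this normalized game, the following hold for every $t$. If $V$ is an $\epsilon$-approximate NE value, then $j_t$ is the unique maximizer of $j\mapsto V(E_{t,j}^+)$. If $(\mu,\nu)$ is an $\epsilon$-NE, then $j_t$ is the unique maximizer of $j\mapsto\mu(1\mid o_{t,j})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fixed}, $(1-\eta)|x^*(E_{t,j}^\pm)|\ge R_t-d\eta\ge1/2$. By Lemma~\ref{lem:rescale}, $V^*(E_{t,j}^+)-v_0$ is at least $4\epsilon$ for $j=j_t$ and at most $-4\epsilon$ otherwise. This proves the first claim.

At $o_{t,j}$, call a row \emph{wrong} if it leads to the input that signals $0$. The $Q^*$-values at this state do not depend on the column, and those of wrong rows are at most $V^*(o_{t,j})-8\epsilon$. Let $q$ be the probability that $\mu$ plays a wrong row. The Bellman equation for $V^{\mu,*}$ and the inequality $V^{\mu,*}\le V^*$ give
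\[
V^*(o_{t,j})-2\epsilon\le V^{\mu,*}(o_{t,j})\le V^*(o_{t,j})-8\epsilon q.
\]
Thus $q\le1/4$. So $\mu(1\mid o_{t,j})$ is at least $3/4$ for $j=j_t$ and at most $1/4$ otherwise.
\end{proof}

\subsection{Special and Ordinary Blocks Are Hard to Distinguish}\label{sec:info}

Fix a layer $t$ and a block. A \emph{query to cell $c$} is a query $(s,a,t)$ in which $s$ is a worker of $c$ and $a$ is a probe row. The law of its answer depends only on the mark of $c$ in layer $t$. A \emph{test} is a deterministic adaptive procedure that makes a bounded number of queries to cells of the block. Let $\omega$ be its transcript, and let $N_c(\omega)$ be the number of queries to $c$. Set
\[
\alpha=\frac1{400},\qquad \ncell=\frac{\alpha^2m}{2\chi},\qquad \nblock=\alpha w\,\ncell .
\]
These thresholds need not be integers.

\begin{lemma}[One Cell]\label{lem:cell}
Fix a test and a cell $c$. Let $\QQ_\sigma$ be the law of the transcript when the mark of $c$ is uniform in group $\sigma$, and the other marks are drawn independently of it from a law that does not depend on $\sigma$. Then
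\[
\frac12\sum_{\omega:\,N_c(\omega)\le\ncell}|\QQ_0(\omega)-\QQ_1(\omega)|\le\alpha .
\]
\end{lemma}
\begin{proof}
By the triangle inequality we may fix the other marks. Stop the test just before $N_c$ would exceed $\ncell$. This does not change the terms of the sum, so it suffices to show that $\TV(\QQ_0,\QQ_1)\le\alpha$ for the stopped test.

Let $\QQ$ be the law of its transcript when $c$ has no mark, and let $\QQ^e$ be the law when the mark is at the triple $e$. By the chain rule and Lemma~\ref{lem:rescale}, $\KL(\QQ\,\|\,\QQ^e)$ is at most $\chi$ times the expected number of queries to $e$ under $\QQ$. Averaging over the $m$ triples of group $\sigma$ and using convexity, we get $\KL(\QQ\,\|\,\QQ_\sigma)\le\chi\ncell/m=\alpha^2/2$. Pinsker's inequality gives $\TV(\QQ,\QQ_\sigma)\le\alpha/2$ for both values of $\sigma$.
\end{proof}

\begin{lemma}[One Block]\label{lem:block}
Let $W\subseteq[w]$ with $|W|\ge w/2$, let $v\in\FF_2^K$, and fix a test that makes at most $\nblock$ queries. Consider two laws of its transcript, with the marks drawn from the bits as in \S\ref{sec:game}.
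\begin{itemize}
\item Under $\PP_{\rm ord}$, exactly one flag is $1$, its index is uniform on $W$, and the key vector $\zeta$ is independent and uniform.
\item Under $\PP_v$, all flags are $0$, and $\zeta$ is uniform subject to $G\zeta=v$.
\end{itemize}
Then $\TV(\PP_{\rm ord},\PP_v)\le1/8$.
\end{lemma}
\begin{proof}
We compare both laws with $\PP_*$, under which all flags are $0$ and $\zeta$ is uniform. On any transcript, at most $\nblock/\ncell=\alpha w$ cells receive more than $\ncell$ queries. Hence
\begin{equation}\label{eq:heavy}
\sum_c\PP_*(N_c>\ncell)\le\alpha w.
\end{equation}

\emph{Flags.} Let $\PP^{(i)}$ be obtained from $\PP_*$ by setting the $i$-th flag cell, say $c$, to $1$. By Lemma~\ref{lem:cell},
\[
\TV(\PP_*,\PP^{(i)})=\sum_\omega\big(\PP_*(\omega)-\PP^{(i)}(\omega)\big)_+\le2\alpha+\PP_*(N_c>\ncell).
\]
Averaging over $i\in W$ and using \eqref{eq:heavy} gives $\TV(\PP_*,\PP_{\rm ord})\le4\alpha$.

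\emph{Keys.} Under $\PP_*$, the pairs (bit, mark) of different cells are independent, and the likelihood of a transcript is a product with one factor for each cell. So $\zeta_1,\dots,\zeta_w$ are independent given $\omega$. Put $\beta_i(\omega)=\EE_*[(-1)^{\zeta_i}\mid\omega]$. By Bayes' rule,
\[
\PP_*(\omega)\,|\beta_i(\omega)|=\tfrac12\big|\PP_*(\omega\mid\zeta_i=0)-\PP_*(\omega\mid\zeta_i=1)\big|.
\]
Lemma~\ref{lem:cell}, \eqref{eq:heavy} and $|\beta_i|\le1$ now give $\EE_*\sum_i|\beta_i|\le2\alpha w$. Call $\omega$ \emph{good} if $\sum_i|\beta_i(\omega)|\le w/16$. By Markov's inequality, $\omega$ is good with $\PP_*$-probability at least $1-32\alpha$.

Since $G$ is onto, $\PP_*(G\zeta=v)=2^{-K}$. Bayes' rule and the Fourier expansion of $\one\{G\zeta=v\}$ give
\[
\frac{\PP_v(\omega)}{\PP_*(\omega)}=2^K\,\PP_*(G\zeta=v\mid\omega)=1+\sum_{\xi\in\FF_2^K\setminus\{0\}}(-1)^{\xi\cdot v}\prod_{i:\,(G^\top\xi)_i=1}\beta_i(\omega).
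\]
By Lemma~\ref{lem:code}, each product has $q\ge w/4$ factors. If $\omega$ is good, the AM--GM inequality bounds its absolute value by $(w/(16q))^q\le4^{-q}\le2^{-w/2}$. The ratio is then at least $1-2^{K-w/2}\ge1-2^{-w/3}$. Therefore
\[
\TV(\PP_*,\PP_v)=\EE_*\Big(1-\frac{\PP_v(\omega)}{\PP_*(\omega)}\Big)_+\le32\alpha+2^{-w/3}.
\]
As $w\ge48$, the two distances add up to at most $36\alpha+2^{-16}<1/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:final}

Take $\ell=\lfloor(S-4)/S_1\rfloor$ independent copies of the random construction, sharing only the states $\oplus$, $\ominus$, $\mathsf{win}$ and $\mathsf{lose}$. Add isolated absorbing states to bring the total to $S$. By \eqref{eq:size}, for $C_0$ large we have $\ell\ge1$ and
\begin{equation}\label{eq:count}
\ell\,kwL=\Omega(S).
\end{equation}
The family in the theorem is the support of this random game. Lemma~\ref{lem:decode} applies to each copy. So an algorithm as in the theorem provides, for each copy and each layer $t$, a guess $\hat\jmath_t$ with $\PP(\hat\jmath_t=j_t)\ge3/4$.

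Fix a copy and a layer $t$. Let $N^{(t)}$ be the number of queries $(s,a,t)$ in which $s$ is a worker of this copy and $a$ is a probe row. With $\nlayer=k\,\nblock/16$, we claim that
\begin{equation}\label{eq:layer}
\PP\big(\hat\jmath_t=j_t,\ N^{(t)}\le\nlayer\big)\le3/8.
\end{equation}

Regard the answers to successive queries of each triple as drawn in advance. Condition on the algorithm's random seed, on all hidden variables of the other layers and copies, and on the answers for all triples not counted in $N^{(t)}$. The laws of those answers do not involve the chosen layer. Thus $j_t$ is now uniform on a set $J$ of size $k-T+1\ge\max\{8,k/2\}$. The pointers $p_{t,j}$ are independent of each other and of $j_t$, and each is uniform on a set $W_j$ of size $w-T+1\ge w/2$.

Stop the algorithm, with no output, just before $N^{(t)}$ would exceed $\nlayer$. A run that never halts also counts as having no output. Let $N_j$ be the number of queries that the stopped algorithm makes to the cells of block $j$ in this layer, and let $\cE_j$ be the event that it outputs $\hat\jmath_t=j$. For $j\in J$, let $\PP_j$ be the conditional law given also $j_t=j$. Let $\PP_\emptyset$ be the law with the same distribution of pointers, but with every block of this layer ordinary. We do not assume that the algorithm is correct under $\PP_\emptyset$.

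The pointers, bits, marks and answers of the blocks other than $j$ have the same joint law under $\PP_j$ and $\PP_\emptyset$. Once they are fixed, the event $\cE_j\cup\{N_j>\nblock\}$ is decided by a test that makes at most $\nblock$ queries to block $j$. Under $\PP_\emptyset$, the transcript of this test has the law $\PP_{\rm ord}$ with $W=W_j$. Under $\PP_j$, its law is a mixture, over the value of $p_{t,j}$, of laws $\PP_v$. By Lemma~\ref{lem:block},
\[
\PP_j(\cE_j)\le\PP_\emptyset(\cE_j)+\PP_\emptyset(N_j>\nblock)+\tfrac18.
\]
The events $\cE_j$ are disjoint, and at most $\nlayer/\nblock=k/16$ blocks can have $N_j>\nblock$. Hence
\[
\frac1{|J|}\sum_{j\in J}\PP_j(\cE_j)\le\frac1{|J|}+\frac{k}{16|J|}+\frac18\le\frac38 .
\]
Removing the conditioning proves \eqref{eq:layer}.

It follows that $\PP(N^{(t)}>\nlayer)\ge3/8$. Different layers and copies count disjoint sets of triples. The expected total number of queries on the random game is therefore at least
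\[
\frac38\,\ell\,T\,\nlayer=\frac{3\alpha^3}{256}\cdot\frac{T\cdot\ell kwL\cdot(A-T)}{\chi}=\Omega\Big(\frac{T\,S\,(A+B)\,H^3}{\epsilon^2}\Big),
\]
by \eqref{eq:count} and $A-T\ge(A+B)/4$. Some game of the family attains at least this average. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

For the upper bound, use the cheaper of Theorem~\ref{thm:plugin}, with $\epsilon_{opt}=0$, and Theorem~\ref{thm:adaptive}. For the lower bound, let $n=\min\{A,B,H\}$ and $T=\max\{1,\lfloor cn/\log(2n)\rfloor\}$, where $c>0$ is a small absolute constant. If $T=1$, the hypotheses of Theorem~\ref{thm:lower} hold when $C_1$ is large. Otherwise $2T\le n$, $C_0T\log(2T)\le n\le H$ and $C_0T^3\log^2(2T)\le n^3\le S$, so they hold again. In both cases $T=\Omega(n/\log(2n))$. Finally, $(A+B)n\ge\min\{AB,(A+B)H\}$. \qed

\section{Concluding Remarks}

We have determined, up to logarithmic factors, the sample complexity of discounted zero-sum Markov games with a generative model when $S\ge\min\{A,B,H\}^3$. If one player has at most $H$ actions, the factor $AB$ in the model-based bound is unavoidable for every algorithm. If both have more, adaptive sampling helps, but the saving of a factor $H$ that discounted MDPs enjoy over time-inhomogeneous finite-horizon MDPs is lost.

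Some questions remain open. For $S<\min\{A,B,H\}^3$, our bound gains a factor of about $S^{1/3}$ over the MDP bound, and we do not know whether this is tight. We have not determined the logarithmic factors or the exact dependence on the failure probability. It would also be interesting to adapt the construction to average-reward games and to online exploration.

\appendix

\section{Upper Bounds}\label{app:upper}

\subsection{A Total-Variance Lemma}

Both proofs use the following one-sided form of the total-variance argument of \citet{azar}. Related self-bounding arguments appear in \citet{yan} and \citet{zurek26}.

\begin{lemma}\label{lem:variance}
Let $X_h\in[0,H]$ and $r_h\in[0,1]$, $h\ge0$, be adapted to a filtration $(\cF_h)$. Let $\iota,\xi\ge0$, and put
\[
m_h=\EE[\gamma X_{h+1}\mid\cF_h],\qquad v_h=\Var(\gamma X_{h+1}\mid\cF_h),\qquad e_h=\sqrt{\iota v_h}+\xi,
\]
and $\Delta=3\sqrt{\iota H^3}+2\iota H^2+2H\xi$.
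\begin{enumerate}
\item[(a)] If $X_h\le r_h+m_h+e_h$ for all $h$, then $\EE X_0\le\EE\sum_h\gamma^hr_h+\Delta$.
\item[(b)] If $X_h\ge r_h+m_h-e_h$ for all $h$, then $\EE X_0\ge\EE\sum_h\gamma^hr_h-\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\bar e=\EE\sum_h\gamma^he_h$ and $\bar v=\EE\sum_h\gamma^hv_h$, which are finite. Iterating the hypothesis gives $\EE X_0\le\EE\sum_h\gamma^hr_h+\bar e$. The hypothesis also gives $X_h^2-m_h^2\le2H(1+e_h)$, so
\[
v_h\le\gamma\,\EE[X_{h+1}^2\mid\cF_h]-X_h^2+2H(1+e_h).
\]
Multiplying by $\gamma^h$ and summing yields $\bar v\le2H^2+2H\bar e$. By the Cauchy--Schwarz inequality,
\[
\bar e\le\sqrt{\iota H\bar v}+H\xi\le\sqrt{2\iota H^3}+\bar e/2+\iota H^2+H\xi.
\]
Hence $\bar e\le\Delta$. For (b), apply (a) to $H-X_h$ and $1-r_h$, using $H=1+\gamma H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plugin}}

We first repeat the absorbing-state argument of \citet{agarwal} and \citet{zhang}. Let $\xi_0=\epsilon/(20H)$. Let $\mathcal U\subset[0,H]$ be a set of at most $22H^2/\epsilon$ points such that every point of $[0,H]$ is within $\xi_0$ of $\mathcal U$. Let $\hat V_{s,u}\in[0,H]^{\cS}$ be the value of the game obtained from $\hat\cG$ by making $s$ absorbing with reward $(1-\gamma)u$. It is independent of the samples drawn at $s$. By \eqref{eq:shapley}, $\hat V^*=\hat V_{s,\hat V^*(s)}$. Changing the rewards by at most $(1-\gamma)|u-u'|$ changes the value by at most $|u-u'|$. So for each $s$, some $u\in\mathcal U$ satisfies $\|\hat V^*-\hat V_{s,u}\|_\infty\le\xi_0$.

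Put $\iota=2\log(2SAB|\mathcal U|/\delta)/N\le\epsilon^2/(400H^3)\le1$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
|(\hat P_{s,a,b}-P_{s,a,b})\hat V_{s,u}|\le\sqrt{\iota\Var_{P_{s,a,b}}(\hat V_{s,u})}+\iota H\qquad\text{for all }s,a,b\text{ and }u\in\mathcal U.
\]
The standard deviation is $1$-Lipschitz in the maximum norm, so on this event
\begin{equation}\label{eq:conc}
|(\hat P_{s,a,b}-P_{s,a,b})\hat V^*|\le\sqrt{\iota\Var_{P_{s,a,b}}(\hat V^*)}+\iota H+3\xi_0\qquad\text{for all }s,a,b.
\end{equation}

Fix data satisfying \eqref{eq:conc} and a pair satisfying \eqref{eq:oracle}. Since $\hat V^{\hat\mu,*}\le\hat V^*$, for all $s$ and $b$ we have
\[
\hat V^*(s)-\epsilon_{opt}\le\hat V^{\hat\mu,*}(s)\le\EE_{a\sim\hat\mu(\cdot\mid s)}\big[r(s,a,b)+\gamma\hat P_{s,a,b}\hat V^*\big].
\]
Run $\hat\mu$ against any stationary $\nu$ in the true game, from any initial state. Let $\cF_h$ be generated by $s_0,\dots,s_h$, let $X_h=\hat V^*(s_h)$, and let $r_h$ be the mean reward at $s_h$. By Jensen's inequality and the law of total variance, the mean over $(a,b)$ of $\gamma\,\big(\Var_{P_{s_h,a,b}}(\hat V^*)\big)^{1/2}$ is at most $\sqrt{v_h}$. So by \eqref{eq:conc}, Lemma~\ref{lem:variance}(a) applies with $\xi=\iota H+3\xi_0+\epsilon_{opt}$. Using $\epsilon\le H$, we obtain
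\[
\hat V^*-V^{\hat\mu,*}\le3\sqrt{\iota H^3}+4\iota H^2+6H\xi_0+2H\epsilon_{opt}\le\epsilon/2+2H\epsilon_{opt}.
\]
Part (b) gives the same bound for $V^{*,\hat\nu}-\hat V^*$, and adding the two proves the policy guarantee. For the value guarantee, apply both bounds to an exact NE of $\hat\cG$ and use $V^{\hat\mu,*}\le V^*\le V^{*,\hat\nu}$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

We use two published results.
\begin{enumerate}
\item[(F1)] \citep{li22}. Consider an undiscounted zero-sum game with horizon $n$, $S$ states, action sets of sizes $A$ and $B$, and rewards in $[0,1]$. For $\epsilon'\in(0,n]$, there is an algorithm that makes $\tilde O(n^4S(A+B)/\epsilon'^2)$ queries and returns a pair of time-dependent Markov policies. With probability at least $1-\delta'$, neither player can gain more than $\epsilon'$ by deviating from this pair, from any initial state.
\item[(F2)] \citep[Theorems 4 and 10]{maurer}. Consider $N\ge2$ i.i.d.\ variables in $[0,H]$ with mean $m$, variance $v$, sample mean $\hat m$ and unbiased sample variance $\hat v$. Let $\Lambda=\log(2/\delta')$. With probability at least $1-3\delta'$,
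\[
|\hat m-m|\le D:=\sqrt{\frac{2\hat v\Lambda}{N}}+\frac{7H\Lambda}{3(N-1)}\qquad\text{and}\qquad\sqrt{\hat v}\le\sqrt v+H\sqrt{\frac{2\Lambda}{N-1}}.
\]
\end{enumerate}
On the event in (F2), the estimate $\underline m=\max\{0,\hat m-D\}$ satisfies
\begin{equation}\label{eq:lcb}
0\le m-\underline m\le\sqrt{\iota v}+\iota H,\qquad\text{where }\iota=C\Lambda/N
\end{equation}
and $C$ is an absolute constant.

\paragraph{A Time-Dependent Policy.}
Let $n=\lceil H\log(16H/\epsilon)\rceil$. Consider the $n$-step game that at each step follows $P$ with probability $\gamma$, and otherwise enters an absorbing state with zero reward. Its generative model can be simulated from ours, and its value is within $\gamma^nH\le\epsilon/16$ of $V^*$. Apply (F1) with $\epsilon'=\epsilon/32$ and $\delta'=\delta/4$. With probability at least $1-\delta/4$, the maximizer's policy $(\mu_0,\dots,\mu_{n-1})$ satisfies
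\begin{equation}\label{eq:finite}
\EE\sum_{h<n}\gamma^hr(s_h,a_h,b_h)\ge V^*(s_0)-\epsilon/8
\end{equation}
in $\cG$, for every $s_0$ and against every Markov policy of the minimizer.

\paragraph{Lower Confidence Bounds.}
Set $W_n=0$. For $h=n-1,\dots,0$ and each $(s,b)$, draw $N$ fresh samples $a\sim\mu_h(\cdot\mid s)$, $s'\sim P(\cdot\mid s,a,b)$. Let $\underline m_h(s,b)$ be the estimate $\underline m$ computed from the values $\gamma W_{h+1}(s')$, and put
\[
W_h(s)=\min_b\big\{\EE_{a\sim\mu_h(\cdot\mid s)}\,r(s,a,b)+\underline m_h(s,b)\big\}\in[0,H].
\]
Take $\delta'=\delta/(12nSB)$ in (F2), and $N=\tilde O(H^3/\epsilon^2)$ large enough that $\iota\le\epsilon^2/(400H^3)$. This stage makes $nSBN=\tilde O(SBH^4/\epsilon^2)$ queries. The samples at step $h$ are independent of $W_{h+1}$ given the policy, so with probability at least $1-\delta/4$ all estimates satisfy \eqref{eq:lcb}.

Let the minimizer play, at step $h$, a column that attains the minimum in $W_h$. Along the resulting trajectory, set $X_h=W_h(s_h)$ and let $r_h$ be the mean reward for $h<n$, and set $X_h=r_h=0$ for $h\ge n$. Lemma~\ref{lem:variance}(b) with $\xi=\iota H$, together with \eqref{eq:finite}, gives
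\[
W_0\ge V^*-\epsilon/8-3\sqrt{\iota H^3}-4\iota H^2\ge V^*-\epsilon/2.
\]

\paragraph{A Stationary Policy.}
Let $W(s)=\max_{h<n}W_h(s)$, let $h(s)$ attain the maximum, and define $\hat\mu(\cdot\mid s)=\mu_{h(s)}(\cdot\mid s)$. The first inequality in \eqref{eq:lcb} and the bound $W_{h(s)+1}\le W$ imply
\[
W(s)\le\min_b\EE_{a\sim\hat\mu(\cdot\mid s)}\big[r(s,a,b)+\gamma P_{s,a,b}W\big].
\]
The right-hand side is a monotone contraction applied to $W$, and its fixed point is $V^{\hat\mu,*}$. Hence $V^*-\epsilon/2\le W\le V^{\hat\mu,*}\le V^*$. In particular, $W$ is an $\epsilon$-approximate NE value. Repeating the procedure with the players exchanged and the reward $1-r$ gives $\hat\nu$ with $V^{*,\hat\nu}\le V^*+\epsilon/2$. The total failure probability is at most $\delta$, and on success $(\hat\mu,\hat\nu)$ is an $\epsilon$-NE. \qed

\end{document}
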